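# Online Ellipsoidal Support Vector Machines: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the main theorem of Momma, Hatano and Nakayama (2010), a logarithmic regret bound for the online ellipsoidal SVM (e-SVM). The theorem is false as published, so it cannot be proved at full strength: on a two-point training set, every online learner has expected regret at least $\sqrt{T/3}$. The accompanying convergence rate is also false. The published proof relies on a quadratic term that is absent from the loss and on a step size that the algorithm does not use. We make these two corrections and show that the regret bound needs both. We then give a short proof of the corrected theorem, with a stronger bound that does not grow with the dimension. For the uncorrected objective, we obtain the optimal dependence on the number of samples up to a logarithmic factor.

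**Keywords:** Ellipsoidal support vector machines, Logarithmic regret, Composite mirror descent

## 1. Introduction

The e-SVM (Momma et al. (2010)) selects a classifier $w$ by fitting an ellipsoid into the version space. The shape of the ellipsoid is controlled by a matrix $B$, and the objective is the sum of $-\ln|B|$ and a hinge loss. The main theorem of that paper, its Theorem 1, asserts that an online solver has regret logarithmic in the number $T$ of trials. Its Theorem 2 and Corollary 3 deduce that $\tilde O(1/\varepsilon)$ steps give expected error $\varepsilon$, as for Pegasos (Shalev-Shwartz et al. (2007)).

All three statements are false. The published proof fails at two places in its Lemma 1.

- It identifies the Bregman divergence of the loss with that of $-\ln|B|+\frac12\|w\|^2$. The loss has no term $\frac12\|w\|^2$ and can be linear in $w$.
- It uses $1/\eta_{t+1}-1-1/\eta_t=0$. For the published step size $\eta_t=1/(2t)$, this quantity is $1$. Starting from $\eta_1=1/2$, the identity forces $\eta_t=1/(t+1)$.

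We therefore prove the theorem with the quadratic term included and with $\eta_t=1/(t+1)$.

Logarithmic regret for strongly convex losses is due to Hazan et al. (2007). Bregman versions include those of Kakade and Shalev-Shwartz (2008) and Zhou et al. (2020). The closest work to our proof is composite objective mirror descent (Duchi et al. (2010)). From it we take the idea of linearizing only the hinge loss and evaluating the regularizer at the next iterate. The underlying optimality inequality goes back to Chen and Teboulle (1993). Strong convexity of the log-determinant has been used in online learning by Christiano (2014) and Moridomi et al. (2017).

We claim no new general technique. The simplification comes from observing that the four update steps of the corrected algorithm form a single minimization, in which the regularizer is also the mirror map. One optimality condition and one completion of squares then give a telescoping sum. This replaces the three lemmas of the published argument, including their rank-one determinant calculation, estimates of logarithms and Karush-Kuhn-Tucker representation of the optimum. It also avoids any Lipschitz condition on $-\ln|B|$, and no regret theorem is used as a black box.

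Section 2 states the corrected results. Section 3 gives the counterexamples, and Section 4 concludes. All proofs are in Appendix A.

**Notation:** The training set consists of $m$ pairs $(x_i,y_i)$ with $x_i\in\mathbb R^n\setminus\{0\}$ and $y_i\in\{-1,1\}$. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $|B|$ is the determinant. Matrices are symmetric. Pairs $\Xi=(B,w)$ carry the inner product $\langle\Xi,\Xi'\rangle=\operatorname{tr}(BB')+w^\top w'$. The symbol $\tilde O$ hides logarithmic factors.

## 2. Online linear e-SVM

### 2.1 Preliminaries

For $\lambda\ge0$ and $B\succ0$, let

$$\psi(\Xi)=-\ln|B|+\frac\lambda2\|w\|^2,\qquad\text{so that}\qquad \nabla\psi(\Xi)=(-B^{-1},\lambda w).$$

Its Bregman divergence is

$$D(\Xi',\Xi)=\psi(\Xi')-\psi(\Xi)-\langle\nabla\psi(\Xi),\Xi'-\Xi\rangle=D_{\rm Burg}(B',B)+\frac\lambda2\|w'-w\|^2,$$

where $D_{\rm Burg}(B',B)=\operatorname{tr}(B'B^{-1})-\ln|B'B^{-1}|-n$.

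### 2.2 Problem

Fix $\nu>0$. Put $R=\max_i\|x_i\|$, $C_i=1/(\nu\|x_i\|)$ and $\ell_i(\Xi)=\max(0,\,x_i^\top Bx_i-y_ix_i^\top w)$. The problem is to minimize

$$f^\lambda(\Xi)=\psi(\Xi)+\frac1m\sum_{i=1}^mC_i\ell_i(\Xi)\quad\text{over}\quad\mathcal F=\{(B,w): B\succ0,\ \operatorname{tr}B\le1/R,\ \|w\|\le1\}.$$

The case $\lambda=0$ is Problem (14) of Momma et al. (2010), and $\lambda=1$ supplies the curvature that their proof assumes. Singular matrices have infinite loss and are omitted. We use the trace bound $1/R$ of their problem and algorithm. Their analysis also prints it as $R$, which makes no difference in our counterexamples, where $R=1$.

We write $x_t,y_t,C_t,\ell_t$ for the data of the example used at trial $t$, and set $f_t^\lambda=\psi+C_t\ell_t$. The regret and the averaged hypothesis are

$$\operatorname{Reg}^\lambda_T=\sum_{t=1}^Tf^\lambda_t(\Xi_t)-\inf_{\Xi\in\mathcal F}\sum_{t=1}^Tf^\lambda_t(\Xi),\qquad \bar\Xi=\frac1T\sum_{t=1}^T\Xi_t .$$

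The published main theorem asserts that

$$\operatorname{Reg}^0_T\le O\Big(n\ln\frac R\nu\Big)+O\Big(\Big(n+\frac1{\nu^2}\Big)\ln T\Big).\tag{1}$$

The published convergence theorem bounds $\mathbf E[f^0(\bar\Xi)]-\inf_{\mathcal F}f^0$ by the right side of (1) divided by $T$.

### 2.3 Algorithm

**Algorithm 1** Corrected online e-SVM, with parameter $\lambda>0$

1. Start from $\Xi_1=(B_1,w_1)=(\frac1{nR}I,\,0)$.
2. For $t=1,2,\dots$:
   - (a) Draw $(x_t,y_t)$ uniformly from the training set, independently of earlier draws.
   - (b) Set $\eta_t=1/(t+1)$. Set $\sigma_t=1$ if $x_t^\top B_tx_t\ge y_tx_t^\top w_t$, and $\sigma_t=0$ otherwise.
   - (c) $B_{t+1/2}^{-1}=(1-\eta_t)B_t^{-1}+\eta_t\sigma_tC_tx_tx_t^\top$.
   - (d) $B_{t+1}=\arg\min\{D_{\rm Burg}(B,B_{t+1/2}):B\succ0,\ \operatorname{tr}B\le1/R\}$.
   - (e) $w_{t+1/2}=(1-\eta_t)w_t+(\eta_t/\lambda)\sigma_tC_ty_tx_t$.
   - (f) $w_{t+1}=w_{t+1/2}/\max(1,\|w_{t+1/2}\|)$.

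The minimizer in (d) exists and is unique, because the set is bounded and the divergence is strictly convex and tends to infinity at singular matrices.

For $\lambda=1$, there are two differences from the published algorithm. One is the step size. The other is the factor $1-\eta_t$ in (e), which comes from the gradient of the quadratic term.

### 2.4 Analysis

The first result is the corrected main theorem.

**Theorem 1** *Let $\lambda>0$ and $c=\frac{1+1/\lambda}{2\nu^2}$. For every $T\ge1$ and every sequence of training examples, Algorithm 1 satisfies*

$$\operatorname{Reg}^\lambda_T\le\frac1{n\nu}+c\,(1+\ln T).$$

For $\lambda=1$ we have $c=1/\nu^2$. Since $1/(n\nu)\le(n+1/\nu^2)/2$, the bound for $T\ge2$ is within the second term of (1) alone. Neither $n\ln(R/\nu)$ nor $n\ln T$ appears in it.

Averaging turns this into a convergence rate.

**Theorem 2** *For $\lambda>0$ and $T\ge1$, Algorithm 1 satisfies*

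$$\mathbf E[f^\lambda(\bar\Xi)]\le\inf_{\mathcal F}f^\lambda+\frac1{n\nu T}+\frac{c\,(1+\ln T)}T .$$

Step counts follow for both the corrected and the original objective.

**Corollary 3** *Let $0<\varepsilon\le1$.*

*(a) With $\lambda=1$, the expected error of $\bar\Xi$ for $f^1$ is below $\varepsilon$ after $\tilde O\big((\frac1{n\nu}+\frac1{\nu^2})/\varepsilon\big)$ steps.*

*(b) With $\lambda=\frac1\nu\sqrt{(1+\ln T)/T}$, the expected error of $\bar\Xi$ for the original objective $f^0$ is at most $2\lambda+\lambda^2/2$. Hence $\tilde O(1/(\nu^2\varepsilon^2))$ steps bring it below $\varepsilon$.*

## 3. Counterexamples

In this section $n=R=\nu=1$ and every $x_i$ equals $1$. The published statements then promise regret $O(\ln T)$, expected error $O(\ln T/T)$, and $\tilde O(1/\varepsilon)$ steps.

### 3.1 The original objective

No choice of step size or update rule achieves these bounds.

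**Proposition 4** *Let $T\ge1$.*

*(a) On uniform independent draws from $\{(1,1),(1,-1)\}$, every online learner has $\mathbf E[\operatorname{Reg}^0_T]\ge\sqrt{T/3}$.*

*(b) Consider any method, possibly randomized, that outputs $\hat\Xi\in\mathcal F$ after seeing only $m$ and the values of $T$ uniform independent draws. There is a training set of size $O(\sqrt T)$ on which*

$$\mathbf E[f^0(\hat\Xi)]-\inf_{\mathcal F}f^0\ge\frac1{9\sqrt T}.$$

Part (a) refutes (1), even if its constants may depend on the training set. Part (b) refutes the published Theorem 2 and Corollary 3, whose bounds depend on the data only through $n$ and $R$. It also shows that the dependence on $\varepsilon$ in our Corollary 3(b) is optimal among such methods, up to a logarithmic factor.

### 3.2 The original step size

Adding the quadratic term does not by itself repair the regret bound.

**Proposition 5** *Run Algorithm 1 with $\lambda=1$ but with $\eta_t=1/(2t)$. On $N$ labels $+1$ followed by $N$ labels $-1$,*

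$$\operatorname{Reg}^1_{2N}\ge(2\ln2-1-o(1))\,N\qquad(N\to\infty).$$

## 4. Conclusion

The original e-SVM loss does not admit logarithmic regret, and minimizing it from random samples takes order $1/\varepsilon^2$ steps in the worst case, up to a logarithmic factor. With the quadratic term and the step size $1/(t+1)$, the announced rates hold with no growth in the dimension. They follow directly once the update is written as a single minimization.

## Appendix A. Proofs

### Proof of Theorem 1

We drop the superscript $\lambda$ and begin with two facts about $\psi$ on the convex set $\mathcal F$.

In an eigenbasis of $B$, with eigenvalues $b_j\le1/R$, the second derivative of $-\ln|B|$ in a symmetric direction $H$ is $\sum_{j,k}H_{jk}^2/(b_jb_k)\ge R^2\|H\|_F^2$. Taylor's formula therefore gives

$$D(\Xi',\Xi)\ge\frac{R^2}2\|B'-B\|_F^2+\frac\lambda2\|w'-w\|^2\qquad(\Xi,\Xi'\in\mathcal F).\tag{2}$$

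Also, $\langle\nabla\psi(\Xi_1),\Xi-\Xi_1\rangle=n-nR\operatorname{tr}B\ge0$, so

$$0\le D(\Xi,\Xi_1)\le\psi(\Xi)-\psi(\Xi_1)\qquad(\Xi\in\mathcal F).\tag{3}$$

*One trial.* The linear function $a_t(\Xi)=\sigma_tC_t(x_t^\top Bx_t-y_tx_t^\top w)$ is at most $C_t\ell_t(\Xi)$, with equality at $\Xi_t$. Let

$$\Phi_t(\Xi)=\psi(\Xi)+a_t(\Xi)+tD(\Xi,\Xi_t).$$

This function is $(t+1)\psi$ plus an affine function, and steps (c) and (e) say exactly that $\nabla\Phi_t(\Xi_{t+1/2})=0$. Hence $\Phi_t$ equals $(t+1)D(\cdot,\Xi_{t+1/2})$ plus a constant. Steps (d) and (f) thus make $\Xi_{t+1}$ its minimizer on $\mathcal F$. First-order optimality gives, for all $\Xi\in\mathcal F$,

$$\Phi_t(\Xi)-\Phi_t(\Xi_{t+1})-(t+1)D(\Xi,\Xi_{t+1})=\langle\nabla\Phi_t(\Xi_{t+1}),\Xi-\Xi_{t+1}\rangle\ge0.\tag{4}$$

Put $p=R\|B_{t+1}-B_t\|_F$ and $q=\|w_{t+1}-w_t\|$. Since $C_t\|x_t\|=1/\nu$ and $\|x_t\|\le R$, Cauchy-Schwarz gives $a_t(\Xi_{t+1})\ge a_t(\Xi_t)-(p+q)/\nu$. By (2) and completion of squares,

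$$\Phi_t(\Xi_{t+1})-\psi(\Xi_{t+1})-C_t\ell_t(\Xi_t)\ \ge\ \frac t2(p^2+\lambda q^2)-\frac{p+q}\nu\ \ge\ -\frac ct.\tag{5}$$

Adding (4) and (5), and using $\Phi_t(\Xi)\le f_t(\Xi)+tD(\Xi,\Xi_t)$, we get

$$\psi(\Xi_{t+1})+C_t\ell_t(\Xi_t)-f_t(\Xi)\le tD(\Xi,\Xi_t)-(t+1)D(\Xi,\Xi_{t+1})+\frac ct .$$

*Summation.* Sum over $t=1,\dots,T$. The divergences telescope. By (3), $\psi(\Xi_{T+1})\ge\psi(\Xi_1)$, so $\sum_t\psi(\Xi_{t+1})\ge\sum_t\psi(\Xi_t)$. Bounding $D(\Xi,\Xi_1)$ by (3), we obtain

$$\sum_{t=1}^T\big(f_t(\Xi_t)-f_t(\Xi)\big)\le\psi(\Xi)-\psi(\Xi_1)+c\,(1+\ln T).$$

In the infimum defining the regret, it suffices to consider $\Xi$ whose total loss is at most that of $\Xi_1$. Hinge losses are nonnegative, and $C_t\ell_t(\Xi_1)=\|x_t\|/(nR\nu)\le1/(n\nu)$. Every such $\Xi$ therefore has $\psi(\Xi)-\psi(\Xi_1)\le1/(n\nu)$. ∎

### Proof of Theorem 2

This is the usual online-to-batch argument (Cesa-Bianchi et al. (2004)). The example at trial $t$ is independent of $\Xi_t$, so $\mathbf E[f^\lambda_t(\Xi_t)]=\mathbf E[f^\lambda(\Xi_t)]$. For fixed $\Xi\in\mathcal F$, convexity gives

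$$\mathbf E[f^\lambda(\bar\Xi)]-f^\lambda(\Xi)\le\frac1T\,\mathbf E\sum_{t=1}^T\big(f_t^\lambda(\Xi_t)-f_t^\lambda(\Xi)\big)\le\frac1T\,\mathbf E[\operatorname{Reg}^\lambda_T].$$

Apply Theorem 1 and take the supremum over $\Xi$. ∎

### Proof of Corollary 3

Part (a) is Theorem 2 with $c=1/\nu^2$.

For (b), we have $f^0\le f^\lambda\le f^0+\lambda/2$ on $\mathcal F$. The error for $f^0$ therefore exceeds that for $f^\lambda$ by at most $\lambda/2$. For the stated $\lambda$, the terms in Theorem 2 satisfy $1/(n\nu T)\le\lambda$ and $c(1+\ln T)/T=(\lambda^2+\lambda)/2$. The three contributions sum to at most $2\lambda+\lambda^2/2$. ∎

### Proof of Proposition 4

We use the classical random-sign and biased-coin arguments (see Cesa-Bianchi and Lugosi (2006); Agarwal et al. (2012)). Here $\mathcal F=(0,1]\times[-1,1]$. Since $B-\ln B\ge1$,

$$f^0_t(B,w)=-\ln B+\max(0,B-y_tw)\ge1-y_tw,\quad\text{with equality when }B=1.\tag{6}$$

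(a) The label $y_t$ is a fair sign independent of $w_t$, so the learner's expected total loss is at least $T$. With $S=\sum_ty_t$, the best fixed hypothesis has total loss $T-|S|$. Now $\mathbf ES^2=T$ and $\mathbf ES^4\le3T^2$, so Hölder's inequality gives

$$\mathbf E[\operatorname{Reg}^0_T]\ge\mathbf E|S|\ge\frac{(\mathbf ES^2)^{3/2}}{(\mathbf ES^4)^{1/2}}\ge\sqrt{T/3}.$$

(b) Let $m$ be the least odd integer with $m\ge\sqrt{5T}$, so that $2m\le2\sqrt{5T}+4\le9\sqrt T$. For $s\in\{-1,1\}$, take the training set with $(m+s)/2$ positive and $(m-s)/2$ negative labels. Its mean label is $s/m$. By (6), $\inf f^0=1-1/m$, and the error of $\hat\Xi=(\hat B,\hat w)$ is at least $(1-s\hat w)/m$.

Let $\mathbf E_s$ denote expectation on this training set. Let $\mathbf E_0$ denote expectation when the method is given the same $m$ but independent fair labels. Choose $s$ so that $\mathbf E_0[s\hat w]\le0$. The likelihood ratio $L=\prod_{t=1}^T(1+sy_t/m)$ satisfies

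$$\mathbf E_0(L-1)^2=(1+m^{-2})^T-1\le e^{1/5}-1<\tfrac14 .$$

Since $|\hat w|\le1$, Cauchy-Schwarz gives

$$\mathbf E_s[s\hat w]=\mathbf E_0[s\hat w]+\mathbf E_0[(L-1)s\hat w]\le\tfrac12 .$$

The expected error is thus at least $1/(2m)\ge1/(9\sqrt T)$. ∎

### Proof of Proposition 5

By induction, $B_t=1$, $\sigma_t=1$ and $w_{t+1}=(1-\eta_t)w_t+\eta_ty_t\in[-1,1]$ for all $t$. The loss at $B=1$ is $f_t^1(1,w)=\frac12+\frac12(w-y_t)^2$, so the fixed hypothesis $(1,0)$ has total loss $2N$.

After the positive labels, $1-w_{N+1}=\prod_{t\le N}(1-\frac1{2t})$, which tends to $0$. For $N<t\le2N$, the inequality $(1-\frac1{2k})^2\ge1-\frac1k$ gives

$$(1+w_t)^2=(1+w_{N+1})^2\prod_{k=N+1}^{t-1}\Big(1-\frac1{2k}\Big)^2\ge(4-o(1))\frac N{t-1}.$$

As $\sum_{t=N+1}^{2N}\frac1{t-1}\ge\ln2$, the algorithm has total loss at least $N+(2\ln2-o(1))N$. Subtracting $2N$ proves the claim. ∎
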